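# Optimal Rates for Instance-Level Prediction with Set-Level Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarse labels attached to sets of instances can be used to pretrain features for an instance-level task. Suppose that pretraining on $m=\Omega(n^\beta)$ sets has error $O(m^{-\alpha})$. Zhang, Khan, Chen and Grossman (2024) bounded the excess risk after $n$ fine-grained labels by $O(\log n/n+n^{-\alpha\beta})$. We determine the optimal rate under their assumptions. It depends on two quantities missing from their bound: the set size $a$ and the number $K$ of coarse classes. If $K\le a$, the term $n^{-\alpha\beta}$ disappears. If $a<K<2^a$, a new downstream procedure reduces it to $n^{-(1+\alpha\beta)/2}\sqrt{\log n}$. If $K\ge2^a$, it cannot be improved. For every $a\ge2$ and all $\alpha,\beta>0$, we prove matching lower bounds against arbitrary learners, including the logarithmic factors.

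## 1 Introduction

Annotations are often cheaper for a collection than for its members. A pathology slide comes with an organ of origin, while the tissue type of each patch must be supplied by an expert. The FACILE algorithm of Zhang et al. (2024) trains a feature map on such set-level labels, freezes it, and fits a predictor on a small instance-level sample.

Their Theorem 4 extends an analysis of Robinson et al. (2020) from single instances to sets. It bounds the downstream excess risk by
$$
O\left(\frac{d\alpha\beta\log(RL'n)+\log(1/\delta)}{n}+\frac{B+2L}{n^{\alpha\beta}}\right),\tag{1}
$$
with constants recalled in Section 2. This is the same rate as for weak labels on single instances. In particular, when $\alpha=1/2$ and the two samples have comparable sizes, it is only $n^{-1/2}$.

Sets make a faster rate possible. The assumption relating the two tasks forces feature maps that give a set the same coarse label to have the same downstream losses on every member. With $K$ labels, at most $K$ loss patterns can then occur on any $a$ instances. When $K<2^a$, this limits the complexity of the entire feature class, and the fine-grained sample can correct errors left by pretraining.

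**Our contribution.** Under the assumptions of (1), we establish the following optimal rates.

| Number of coarse classes | Optimal rate | At $\alpha=1/2$, $\beta=1$ |
|---|---|---|
| $K\le a$ | $\log n/n$ | $n^{-1}\log n$ |
| $a<K<2^a$ | $\log n/n+n^{-(1+\alpha\beta)/2}\sqrt{\log n}$ | $n^{-3/4}\sqrt{\log n}$ |
| $K\ge2^a$ | $\log n/n+n^{-\alpha\beta}$ | $n^{-1/2}$ |

The first two rows improve (1) by a power of $n$ whenever $\alpha\beta<1$. FACILE attains the first and third rows but can fail to attain the second. For that row we add a step that reselects the feature map without knowing the pretraining error.

We also give finite-sample bounds. They divide the pretraining error by $a$ when the members of a set are independent. They cover continuous coarse labels as well, where they reduce the requirement $m=\Omega(n^{2\beta})$ of Robinson et al. to $m=\Omega(n^\beta)$.

## 2 Fine-Grained Learning Rates from Coarse-Grained Labels

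**Notation.** Instances, embeddings, fine labels and coarse labels lie in $\mathcal X,\mathcal Z,\mathcal Y,\mathcal W$, respectively. Put $K=|\mathcal W|\ge2$, possibly infinite. The space $\mathcal S$ contains every collection of $a$ instances, with repetitions allowed. If set sizes vary, $a$ is the largest size.

The variables $(X,Y,S,W)$ have a joint law with $X\in S$. We observe $m$ i.i.d. copies of $(S,W)$ and, independently, $n$ i.i.d. copies of $(X,Y)$.

Let $\mathcal E$ be a class of feature maps $\mathcal X\to\mathcal Z$, $\mathcal F$ a class of predictors $\mathcal Z\to\mathcal Y$, and $\mathcal G$ a class of maps from collections of embeddings to $\mathcal W$. Write $\phi^e(s)$ for the collection obtained by applying $e$ to each member of $s$. The coarse risk of $e$ is
$$
\varepsilon(e)=\min_{g\in\mathcal G}\mathbb E\,\ell^{\rm cg}(g\circ\phi^e(S),W),
$$
and $g_e$ is a minimizer. Unless stated otherwise, $\ell^{\rm cg}(w,w')=\mathbf 1\{w\ne w'\}$.

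For $h:\mathcal X\to\mathcal Y$, put $\ell_h(x,y)=\ell^{\rm fg}(h(x),y)$. We write $P$ for expectation over $(X,Y)$ and $P_n$ for an average over $n$ samples. The excess risk is
$$
\operatorname{Ex}(h)=P\ell_h-P\ell_{f^*\circ e^*},
$$
where $e^*$ minimizes $\varepsilon$ and $f^*$ minimizes $P\ell_{f\circ e^*}$. As usual, the suprema we use are assumed measurable and the minima attained.

### 2.1 FACILE with Reselection

FACILE pretrains $\hat e\in\mathcal E$ on the coarse sample. It then runs empirical risk minimization (ERM) over $\{f\circ\hat e:f\in\mathcal F\}$ on the fine sample.

The *loss profile* of $e$ at $x$ is the function
$$
\psi_e(x):(f,y)\longmapsto\ell^{\rm fg}(f(e(x)),y).
$$
It does not depend on the unknown distribution. For finite $K$ and $\delta\in(0,1)$, set
$$
v=\lfloor\log_2K\rfloor,\qquad \Gamma=\log\frac{4K(2n)^v}{\delta}.
$$

**Algorithm 1 (FACILE with reselection).**

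1. Pretrain $\hat e$. Take three disjoint parts $D_1,D_2,D_3$ of the fine sample, each of size $n'=\lfloor n/3\rfloor$.
2. Choose one feature map for each distinct vector $(\psi_e(x))_{x\in D_1}$, $e\in\mathcal E$. Call these maps $e_1,\dots,e_M$.
3. On $D_2$, run ERM over $\mathcal F$ with each of $\hat e,e_1,\dots,e_M$. Call the composite predictors $h_0,h_1,\dots,h_M$.
4. Put $\xi_j=\ell_{h_j}-\ell_{h_0}$. With averages taken over $D_3$, return a predictor $\hat h=h_j$ minimizing
$$
Q_j=P_{n'}\xi_j+2\sqrt{\Gamma P_{n'}\xi_j^2/n'},\qquad 0\le j\le M.
$$

Step 4 is a form of variance penalization (Maurer and Pontil, 2009), centered at the FACILE predictor. Accurate pretraining makes the penalty of a good candidate small.

### 2.2 Theoretical Analysis

We recall the conditions used by Zhang et al. (2024).

**Definition 1 (Pretraining rate).** Pretraining has rate $\mathrm{Rate}_m(\delta)$ if $\varepsilon(\hat e)\le\mathrm{Rate}_m(\delta)$ with probability at least $1-\delta$.

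**Definition 2 (Relative Lipschitzness).** The class $\mathcal F$ is $L$-Lipschitz relative to $\mathcal E$ if
$$
|\ell_{f\circ e}(x,y)-\ell_{f\circ e'}(x,y)|\le L\,\ell^{\rm cg}\big(g_e\circ\phi^e(s),\,g_{e'}\circ\phi^{e'}(s)\big)
$$
for all $f\in\mathcal F$, $e,e'\in\mathcal E$, $s\in\mathcal S$, $x\in s$ and $y\in\mathcal Y$.

**Definition 3 (Central condition).** The $\eta$-central condition holds at $e_0$ if some $f_0\in\mathcal F$ satisfies $P\exp(\eta(\ell_{f_0\circ e_0}-\ell_{f\circ e_0}))\le1$ for every $f\in\mathcal F$.

The assumptions behind (1) are the following.

- **(A1)** Some $e_0\in\mathcal E$ has $\varepsilon(e_0)=0$, and $\mathrm{Rate}_m(\delta)=O(m^{-\alpha})$ for each $\delta$.
- **(A2)** $\mathcal F$ is $L$-Lipschitz relative to $\mathcal E$.
- **(A3)** The $\eta$-central condition holds at $e_0$ for some $\eta>0$.
- **(A4)** $0\le\ell^{\rm fg}\le B$. The class $\mathcal F$ is parameterized by a subset of a Euclidean ball of radius $R$ in $\mathbb R^d$, and the loss is $L'$-Lipschitz in the parameter.

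If $L'$ is specified for the predictions, multiply it by the Lipschitz constant of the loss on the compact space $\mathcal Y$. We make no other use of compactness.

**Theorem 4 (Main theorem).** Fix $a\ge1$, $K\ge2$ and $\alpha,\beta>0$, and let
$$
r_n=\frac{\log n}{n}+
\begin{cases}
0,&K\le a,\\
n^{-(1+\alpha\beta)/2}\sqrt{\log n},&a<K<2^a,\\
n^{-\alpha\beta},&K\ge2^a.
\end{cases}
$$

**(i)** Fix a problem satisfying (A1)–(A4) and $\delta\in(0,1)$. If $m=\Omega(n^\beta)$, then excess risk $O(r_n)$ is attained with probability at least $1-\delta$. It is attained by Algorithm 1 in the middle case and by FACILE in the other two.

**(ii)** Suppose $a\ge2$ or $\beta\ge1$, and let $m=\lceil n^\beta\rceil$. There are $c>0$, function classes, a loss, a pretraining algorithm and a family of distributions, satisfying (A1)–(A4) with common constants, for which the following holds. For every learner $\hat h$, some fixed distribution in the family satisfies
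$$
\Pr\big(\operatorname{Ex}(\hat h)\ge c\,r_n\big)\ge1/5\quad\text{for infinitely many }n.
$$
The learner may be randomized, use both samples, and output any function $\mathcal X\to\mathcal Y$.

Part (i) follows from explicit bounds. Define
$$
V=B+\frac2\eta,\qquad T=d\log\Big(1+\frac{2RL'n}{B}\Big)+\log\frac4\delta,\qquad \rho_m=\min\{B,L\}\,\mathrm{Rate}_m(\delta).
$$

**Theorem 5 (Finite-sample bounds).** Assume (A1)–(A4).

**(a)** With probability at least $1-2\delta$, FACILE has excess risk at most $7\rho_m+15VT/n$. If $\ell^{\rm cg}(w,w')=\|w-w'\|$ for a norm, the same holds with $\rho_m=L\,\mathrm{Rate}_m(\delta)$.

**(b)** If $K\le a$, the term $7\rho_m$ can be removed for all $m\ge m_0$. Here $m_0$ depends on the problem and on $\delta$, but not on $n$.

**(c)** If $K<2^a$ and $n\ge3$, then with probability at least $1-5\delta$, Algorithm 1 satisfies
$$
\operatorname{Ex}(\hat h)\le C\left[\min\Big\{\rho_m,\sqrt{\frac{V\rho_m\Gamma}{n}}\Big\}+\frac{V(T+\Gamma)}{n}\right]
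$$
for an absolute constant $C$.

For the zero-one coarse loss, $\rho_m$ can be replaced by $2\rho_m/a$ if $S$ consists of $a$ i.i.d. instances and $\mathrm{Rate}_m(\delta)\le1/2$.

For example, when $\alpha=1/2$, bound (1) asks for $m=\Omega(n^2)$ sets to reach a fast rate. If $K\le a$, a number of sets independent of $n$ already suffices. Weak labels on single instances always fall in the last case of Theorem 4, since $K\ge2^1$. The gains in the exponent are therefore specific to sets.

The proof first converts coarse risk into a bound on the downstream loss (Proposition 6) and counts loss profiles (Proposition 7). It then controls ERM with imperfect features (Proposition 8) and the selection step (Proposition 9). These steps are in Appendix A. The lower bounds are in Appendix B.

## 3 Related Work

**Weak and set-level supervision.** The closest results are those of Robinson et al. (2020) and Zhang et al. (2024), from whom we take the model and the two-stage algorithm. Both establish a weak central condition for the learned features, and neither bound depends on $a$ or $K$. More recently, Xu et al. (2026) found optimal allocations of coarse and fine labels in a Gaussian linear model. Tinati and Tu (2026) derived limiting risks for pretraining as two-stage M-estimation. Those results concern different models.

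**Fast rates and transfer.** The connection between the central and Bernstein conditions is due to van Erven et al. (2015), and the covering argument for parametric ERM is standard (Mehta, 2017). Our selection rule adapts Maurer and Pontil (2009); Foster and Syrgkanis (2019) use a related second-moment penalty with estimated nuisance functions. Hanneke and Kpotufe (2024) study when source and target samples together outperform either one, through moduli that relate the two excess risks. In our argument, pretraining instead reduces the variance of target loss differences.

**Combinatorics and lower bounds.** Proposition 7 applies ideas of Bondy (1972) and a theorem of Alon (1983) to loss profiles. Our lower bounds use the method of Antos and Lugosi (1998) and Bousquet et al. (2021), which places hard problems at many scales of a single distribution. Hanneke and Moran (2026) develop the agnostic theory of such rates. Obtaining a logarithmic factor from a sparse family follows Massart and Nédélec (2006). Our construction adds masked set labels, which satisfy Definition 2 while concealing the unresolved scale.

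## 4 Conclusion and Discussion

**Summary.** Under the assumptions of FACILE, the optimal rate changes when $K$ passes $a$ and when it reaches $2^a$. Below the second threshold, the earlier exponent can be improved whenever it is less than one. From that threshold on, the earlier rate is optimal.

**Limitation and future work.** Proposition 7 also shows that relative Lipschitzness is a strong requirement for large sets, and we do not claim that it holds for trained image encoders. The proof of Theorem 5(c) uses it only through the conclusions of Propositions 6 and 7, which can be assumed in its place. Algorithm 1 has at most $Kn^v$ candidates, but finding them may be computationally hard. Our lower bounds leave open the single-instance case $a=1$ with $\beta<1$.

## A Excess Risk Upper Bounds

For $e\in\mathcal E$, define
$$
\Delta_e=\sup_{f\in\mathcal F}|\ell_{f\circ e}-\ell_{f\circ e_0}|,\qquad \rho(e)=P\Delta_e,\qquad A_e=\{x:\psi_e(x)\ne\psi_{e_0}(x)\}.
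$$

**Proposition 6.** For either coarse loss, $\rho(e)\le L\varepsilon(e)$. For the zero-one loss, $\rho(e)\le\min\{B,L\}\varepsilon(e)$. If in addition $S$ consists of $a$ i.i.d. instances and $\varepsilon(e)\le1/2$, then $\rho(e)\le2\min\{B,L\}\varepsilon(e)/a$.

**Proof.** Almost surely $X\in S$ and $g_{e_0}\circ\phi^{e_0}(S)=W$. Hence (A2) gives $\Delta_e(X,Y)\le L\ell^{\rm cg}(g_e\circ\phi^e(S),W)$, which proves the first claim.

For the zero-one loss, $\Delta_e\le\min\{B,L\}\mathbf 1_{A_e}$. Moreover, $e$ and $e_0$ give different coarse predictions on every set meeting $A_e$. With $p=\Pr(X\in A_e)$, we obtain
$$
p\le\Pr(S\cap A_e\ne\emptyset)\le\varepsilon(e).
$$
In the i.i.d. case, $1-\varepsilon(e)\le(1-p)^a\le\exp(-ap)$. Thus $ap\le-\log(1-\varepsilon(e))\le2\varepsilon(e)$. ∎

In particular, $\rho(e^*)=0$. By Jensen's inequality, $f_0$ minimizes $P\ell_{f\circ e_0}$. Writing $\ell_*=\ell_{f_0\circ e_0}$, we therefore have $\operatorname{Ex}(h)=P(\ell_h-\ell_*)$.

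Let $\Pi(N)$ be the largest number of vectors $(\psi_e(x_i))_{i\le N}$, $e\in\mathcal E$, over all choices of $x_1,\dots,x_N$.

**Proposition 7.** If $K\le a$, there are at most $K$ distinct maps $\psi_e$. If $K<2^a$, then $\Pi(N)\le KN^v$ for all $N\ge1$.

**Proof.** Any $N\le a$ instances lie in a common $s\in\mathcal S$. By (A2), the label $g_e\circ\phi^e(s)$ determines the profiles of $e$ on $s$. Hence
$$
\Pi(N)\le K\qquad(N\le a).\tag{2}
$$

Suppose there are $K+1$ distinct maps $\psi_e$. Repeatedly choose a point separating two of them that agree on the points chosen so far. Each choice increases the number of distinct restrictions, so at most $K$ points separate all $K+1$ maps. If $K\le a$, this contradicts (2).

For the second claim we use the following theorem of Alon (1983). For every $\mathcal H\subseteq\{0,\dots,K-1\}^N$, there is a coordinatewise downward-closed $\mathcal H'\subseteq\{0,\dots,K-1\}^N$ with $|\mathcal H'|=|\mathcal H|$ whose projection on each set of coordinates is no larger than that of $\mathcal H$.

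By (2), each coordinate of a profile vector takes at most $K$ values, so the theorem applies to these vectors. If a member of $\mathcal H'$ had $v+1$ nonzero coordinates, the projection on them would have at least $2^{v+1}>K$ elements. This contradicts (2), because $K<2^a$ implies $v+1\le a$.

Every member of $\mathcal H'$ is thus supported within some set of $\min\{v,N\}$ coordinates. There are at most $N^v$ such sets, and by (2) each supports at most $K$ members. ∎

We use Bernstein's inequality in the following form. If $|\xi|\le B$, then with probability at least $1-2\exp(-t)$,
$$
|(P_n-P)\xi|\le\sqrt{2tP\xi^2/n}+Bt/n.\tag{3}
$$
If also $P\xi^2\le V'P\xi$ for some $V'\ge B$, then (3) implies
$$
|(P_n-P)\xi|\le\tfrac12P\xi+2V't/n.\tag{4}
$$

**Proposition 8.** Fix $e\in\mathcal E$, and let $h=\hat f\circ e$ be obtained by ERM on $n$ samples. Put $b=7\rho(e)+15VT/n$. With probability at least $1-\delta$,
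$$
\operatorname{Ex}(h)\le b\qquad\text{and}\qquad P(\ell_h-\ell_*)^2\le2Vb.
$$

**Proof.** Let $U_f=\ell_{f\circ e_0}-\ell_*$. For $z\le\eta B$,
$$
\exp(-z)-1+z\ge\frac{z^2}{2+\eta B}.
$$
This follows from Taylor's theorem when $z\le0$, and from $\exp(-z)\ge(2-z)/(2+z)$ when $z\ge0$. Substituting $z=\eta U_f$ and using (A3) gives $PU_f^2\le V\,PU_f$. Also $P\Delta_e^2\le V\rho(e)$.

Take a $B/(L'n)$-net inside the parameter set, of size at most $(1+2RL'n/B)^d$. With probability at least $1-\delta$, inequality (4) holds with $t=T$ and $V'=V$ for $\Delta_e$ and for every $U_f$ in the net. Passing to the nearest net point changes $U_f$ by at most $B/n$, and $B\le VT$. Hence, for all $f\in\mathcal F$,
$$
PU_f\le2P_nU_f+7VT/n,\qquad P_n\Delta_e\le\tfrac32\rho(e)+2VT/n.
$$
The ERM inequality $P_n\ell_{\hat f\circ e}\le P_n\ell_{f_0\circ e}$ implies $P_nU_{\hat f}\le2P_n\Delta_e$. Therefore $PU_{\hat f}\le6\rho(e)+15VT/n$.

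Finally, $|\ell_h-\ell_*-U_{\hat f}|\le\Delta_e$. It follows that $\operatorname{Ex}(h)\le PU_{\hat f}+\rho(e)\le b$ and $P(\ell_h-\ell_*)^2\le2PU_{\hat f}^2+2P\Delta_e^2\le2Vb$. ∎

**Proposition 9.** Suppose $K<2^a$. Given $h_0,\dots,h_M$, with probability at least $1-\delta$,
$$
\operatorname{Ex}(\hat h)\le\min_{0\le j\le M}\Big\{\operatorname{Ex}(h_j)+4\sqrt{\Gamma P\xi_j^2/n'}\Big\}+8B\Gamma/n'.
$$

**Proof.** For each $j\ge1$, apply (3) to $\xi_j$ and (4) to $\xi_j^2/B$, with $t=\Gamma$ and $V'=B$. Since $M\le Kn^v$, the failure probability is at most $4M\exp(-\Gamma)\le\delta$. The second inequality gives
$$
P\xi_j^2\le2P_{n'}\xi_j^2+4B^2\Gamma/n',\qquad P_{n'}\xi_j^2\le\tfrac32P\xi_j^2+2B^2\Gamma/n'.
$$
Combining these with (3) and $\sqrt{x+y}\le\sqrt x+\sqrt y$ yields
$$
P\xi_j\le Q_j+4B\Gamma/n',\qquad Q_j\le P\xi_j+4\sqrt{\Gamma P\xi_j^2/n'}+4B\Gamma/n'.
$$
Both inequalities also hold for $j=0$. Apply the first to the selected index and the second to any competitor, and use $P\xi_j=\operatorname{Ex}(h_j)-\operatorname{Ex}(h_0)$. ∎

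**Proof of Theorem 5.** By Proposition 6, $\rho(\hat e)\le\rho_m$ with probability at least $1-\delta$, for each stated choice of $\rho_m$. Conditioning on $\hat e$ and applying Proposition 8 proves (a).

If $K\le a$, Proposition 7 shows that $\rho$ takes finitely many values. Since $\rho_m\to0$, it eventually lies below all the positive ones. Then $\rho(\hat e)\le\rho_m$ forces $\rho(\hat e)=0$, which proves (b).

For (c), we use the $\epsilon$-net theorem (Blumer et al., 1989). If a family of sets has at most $J$ traces on any $2n'$ points and $n'r\ge8$, then the probability that $n'$ i.i.d. points miss some member of mass greater than $r$ is at most $2J\,2^{-n'r/2}$.

The sets $A_e$ have at most $K(2n)^v$ such traces. Take $r=3\Gamma/n'$, noting that $3\Gamma\ge8$. With probability at least $1-\delta/2$, every $A_e$ missed by $D_1$ has mass at most $r$. One representative $e_{j^*}$, $j^*\ge1$, has the same profiles as $e_0$ on $D_1$. Thus $\rho(e_{j^*})\le3B\Gamma/n'$.

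Both $\hat e$ and $e_{j^*}$ are independent of $D_2$, so Proposition 8 applies to each. Put $\kappa=V(T+\Gamma)/n'$. Outside a further event of probability $2\delta$,
$$
\operatorname{Ex}(h_0)\le7\rho_m+15\kappa,\qquad \operatorname{Ex}(h_{j^*})\le21\kappa,\qquad P\xi_{j^*}^2\le4V(7\rho_m+36\kappa).
$$
Proposition 9, with $j=0$ and $j=j^*$, now gives
$$
\operatorname{Ex}(\hat h)\le\min\Big\{7\rho_m+23\kappa,\ 22\sqrt{V\rho_m\Gamma/n'}+77\kappa\Big\}.
$$
The total failure probability is less than $5\delta$, and $n'\ge n/5$. ∎

## B Excess Risk Lower Bounds

We use the following consequence of Fano's inequality. If an index is uniform on $J\ge16$ values and all pairwise Kullback–Leibler (KL) divergences between the data laws are at most $\frac14\log J$, then every estimator of the index errs with probability at least $1/2$.

### B.1 The pretraining term

Assume $K>a$, and assume $a\ge2$ or $\beta\ge1$.

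**Scales.** For integers $n_1<n_2<\cdots$, put
$$
m_k=\lceil n_k^\beta\rceil,\qquad p_k=m_k^{-\alpha},\qquad q_k=\frac1{32m_k}.
$$
At level $k$ we use a weight $\mu_k$ and a family $\Theta_k$ of subsets of $[J_k]=\{1,\dots,J_k\}$.

- *Case A: $K<2^a$.* Let $J_k=\lceil p_k^{-1/2}\rceil$ and $\mu_k=p_k$. Let $\Theta_k$ consist of all singletons.
- *Case B: $K\ge2^a$.* Let $J_k=n_k$ and $\mu_k=p_k/J_k$. Let $\Theta_k$ be a maximal family whose pairwise symmetric differences have size at least $J_k/4$. By Hoeffding's inequality, a Hamming ball of that radius contains at most a fraction $\exp(-J_k/8)$ of all subsets. Hence $\log|\Theta_k|\ge J_k/8$.

In both cases, distinct $\vartheta,\vartheta'\in\Theta_k$ satisfy
$$
\mu_k|\vartheta|\le p_k,\qquad p_k/4\le\mu_k|\vartheta\triangle\vartheta'|\le2p_k.\tag{5}
$$
Define
$$
\lambda_k=4aJ_k\mu_k,\qquad H_k=\log|\Theta_k|,\qquad \gamma_k=\tfrac15\min\Big\{1,\sqrt{H_k/(n_kp_k)}\Big\}.
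$$
Since $\lambda_k\to0$ as $n_k\to\infty$, we can choose the $n_k$ successively so that $|\Theta_k|\ge16$, $\lambda_1\le1/2$, and
$$
m_{k+1}\ge2m_k,\qquad p_{k+1}\le p_k/2,\qquad \lambda_{k+1}\le\min\Big\{\frac{\lambda_k}4,\frac1{32(am_k+n_k)}\Big\}.
$$

**Instances.** Take disjoint sets $\mathcal T_k$ of nonzero *tags*, with $|\mathcal T_k|=16(am_k)^2$. Given $\theta\in\prod_k\Theta_k$, draw $X_1,\dots,X_a$ independently as follows.

- With probability $\lambda_k$, the instance has level $k$ and a uniform tag $t\in\mathcal T_k$. With conditional probability $1/(4a)$ it is *active* and equals $(t,\theta_{<k},j)$, with $j$ uniform on $[J_k]$. Otherwise it equals $(t,\emptyset)$.
- For $X_a$ only, with probability $q_k$ the instance is a *hint of depth $k$*, which records $\theta_{\le k}$.
- With the remaining probability it is a fixed default instance.

Hints and the default have tag $0$. The remaining probability is positive, because $\sum\lambda_k\le2/3$ and $\sum q_k\le1/16$. Let $\mathcal X$ be the countable set of instances that can occur for some $\theta$. Put $S=\{X_1,\dots,X_a\}$ and $X=X_1$. Each active index $j$ at level $k$ has mass $\mu_k$.

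**Fine labels.** On active instances of level $k$, define
$$
c_\theta(t,\sigma,j)=\mathbf 1\{\sigma=\theta_{<k},\ j\in\theta_k\},
$$
and put $c_\theta=0$ elsewhere. The label $Y\in\{0,1\}$ equals $c_\theta(X)$ with probability $(1+\gamma_k)/2$ on active instances of level $k$. On all other instances $Y=0$.

Take $\mathcal Y=[0,1]$ and $\ell^{\rm fg}(z,y)=z(1-y)+(1-z)y$. Let $\mathcal E$ consist of the maps $e_\theta(x)=(x,c_\theta(x))$, and let $\mathcal F$ contain only the projection $(x,b)\mapsto b$. The function $c_\theta$ is a Bayes predictor, and
$$
P\ell_h-P\ell_{c_\theta}\ge\gamma_k\,\mathbb E\big[|h(X)-c_\theta(X)|\,\mathbf 1\{X\text{ is active of level }k\}\big].\tag{6}
$$

**Coarse labels.** Put $K_0=\min\{K,2^a\}$, and identify $K_0$ of the coarse labels with $\mathbb Z_{K_0}$. On any collection $s$ of $a$ instances there are at most $K_0$ patterns $c_\theta|_s$. This is immediate in Case B. In Case A, a nonzero pattern is determined by any instance of greatest level at which it equals $1$. That instance specifies $\theta$ up to its level, and all deeper values are zero. There are therefore at most $a+1\le K_0$ patterns.

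For each $s$, fix an injection $\operatorname{code}_s$ from these patterns into $\mathbb Z_{K_0}$. Let $\tau(s)$ be the multiset of tags in $s$. For each *mask* $\pi$, meaning a function from tag multisets to $\mathbb Z_{K_0}$, define
$$
g_\pi\circ\phi^{e_\theta}(s)=\operatorname{code}_s(c_\theta|_s)+\pi(\tau(s)).
$$
The embeddings determine both $s$ and the pattern, so $g_\pi$ is well defined. Set it to zero on other inputs. Let $\mathcal G=\{g_\pi\}$ and $W=g_\pi\circ\phi^{e_\theta}(S)$. This specifies a distribution $P_{\theta,\pi}$.

**Proposition 10.** There is one pretraining algorithm for which all the distributions $P_{\theta,\pi}$ satisfy (A1)–(A4), with common constants and $e_0=e_\theta$.

**Proof.** Conditions (A3) and (A4) hold because $\mathcal F$ is a singleton and the loss lies in $[0,1]$.

Fix any $e_{\theta'}$ and condition on $\tau(S)=\tau$. Every tag multiset has positive probability. With conditional probability at least $3/4$, no member of $S$ is active, so both $c_\theta$ and $c_{\theta'}$ vanish on $S$. A mask $\pi'$ therefore has conditional error at most $1/4$ if $\pi'(\tau)=\pi(\tau)$, and at least $3/4$ otherwise. Hence $g_{e_{\theta'}}=g_\pi$ for every $\theta'$. Injectivity of $\operatorname{code}_s$ now gives (A2) with $L=1$.

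For pretraining, read the deepest hint in the coarse sample, using the empty prefix if there is none. Extend it by fixed default choices to a sequence $\hat\theta$, and output $e_{\hat\theta}$. If the first $k$ coordinates are correct, then (5) gives
$$
\varepsilon(e_{\hat\theta})\le a\sum_{j>k}2p_j\le4ap_{k+1}.
$$
Let $k\ge0$ be least with $mq_{k+1}<\log(1/\delta)$. If $k\ge1$, a hint of depth $k$ appears with probability at least $1-\exp(-mq_k)\ge1-\delta$. Since $p_{k+1}=(32q_{k+1})^\alpha$, we may take
$$
\mathrm{Rate}_m(\delta)=4a\big(32\log(1/\delta)/m\big)^\alpha.
$$
This proves (A1). ∎

**Proposition 11.** Draw all coordinates of $\theta$ and all values of $\pi$ independently and uniformly. For each $k$, every learner with sample sizes $(m_k,n_k)$ satisfies
$$
\Pr\big(\operatorname{Ex}(\hat h)\ge\gamma_kp_k/8\big)\ge1/4,
$$
where the probability includes the draw of $(\theta,\pi)$.

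**Proof.** Call an instance *late* if it has level greater than $k$ or is a hint of depth at least $k$. Call the samples *good* if they contain no late instance and no tag of $\mathcal T_k$ occurs twice in the coarse sample.

At most $2m_k$ sampled instances can be hints, because the fine sample can contain hints only when $a=1$, and then $n_k\le m_k$. A late hint thus occurs with probability at most $2m_k\sum_{j\ge k}q_j\le1/8$. A level greater than $k$ occurs with probability at most $1/16$. A tag of $\mathcal T_k$ is repeated in the coarse sample with probability at most $1/32$. For every $\theta$, the samples are therefore good with probability at least $3/4$.

Define an auxiliary experiment as follows. Replace each late instance by the default before generating labels. Then give an independent uniform coarse label to every set containing a tag of $\mathcal T_k$.

On good samples, each set containing such a tag has a tag multiset shared by no other sampled set. Its mask value is independent of $\theta$, the instances, the fine labels and the other mask values in use. After averaging over $\pi$, the labels therefore have the same conditional law in both experiments. The experiments can thus be coupled, with the same $\theta$, so that their data agree with probability at least $3/4$.

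In the auxiliary experiment, condition on $\theta_{<k}$. The law of the coarse sample and the law of $X$ do not depend on $\theta_{\ge k}$. The law of $Y$ given $X$ depends only on $\theta_k$. By (5), the KL divergence between the data laws for two values of $\theta_k$ is at most
$$
2n_kp_k\gamma_k\log\frac{1+\gamma_k}{1-\gamma_k}\le6n_kp_k\gamma_k^2\le H_k/4.
$$
Even given $\theta_{<k}$, every estimator of $\theta_k$ therefore errs with probability at least $1/2$ in the auxiliary experiment, and at least $1/4$ in the original one.

Given $\theta_{<k}$, estimate $\theta_k$ by choosing the pattern nearest to $\hat h$ in the $L_1$ distance appearing in (6). Distinct patterns are at distance at least $p_k/4$. This estimator is correct whenever $\operatorname{Ex}(\hat h)<\gamma_kp_k/8$, which proves the claim. ∎

**Frozen features do not suffice.** In Case A, replace every $\gamma_k$ by $1$, and choose every $\theta_k$ different from its default. Proposition 10 is unchanged. With probability at least $15/16$, a coarse sample of size $m_k$ has no hint of depth at least $k$. FACILE then outputs $c_{\hat\theta}$ with $\hat\theta_k\ne\theta_k$, whose excess risk is at least $p_k\asymp n_k^{-\alpha\beta}$. Thus FACILE can miss the middle rate whenever $\alpha\beta<1$.

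### B.2 The logarithmic term

**Proposition 12.** For every $a$ and $K$, there are a family of problems satisfying (A1)–(A4) with common constants and $\mathrm{Rate}_m=0$, a prior on this family, and integers $n_k\to\infty$ with the following property. For every $k$ and $m$, every learner with $n_k$ fine labels satisfies
$$
\Pr\Big(\operatorname{Ex}(\hat h)\ge\frac{\log n_k}{352\,n_k}\Big)\ge\frac12
$$
under the prior.

**Proof.** Put $J_k=\lceil n_k^{1/4}\rceil$ and $u_k=\sqrt{\log J_k/(44n_k)}$. Choose the $n_k$ so that $J_k\ge16$, $J_1u_1\le1/8$ and $J_{k+1}u_{k+1}\le u_k/4$. Then $\sum_kJ_ku_k\le1/4$ and $\sum_{j>k}J_ju_j\le u_k/2$.

Let $X$ be an array of independent uniform signs $X_{k,j}$. For $\theta\in\prod_k[J_k]$, define
$$
f_\theta(x)=\tfrac12+\sum_ku_kx_{k,\theta_k}\in[1/4,3/4].
$$
Let $\mathcal F=\{f_\theta\}$, use square loss on $[0,1]$, and let $Y$ be Bernoulli with mean $f_\theta(X)$. Let $\mathcal E$ contain only the identity, let $S$ consist of i.i.d. instances, and let $W$ be a constant output by the only member of $\mathcal G$. Then (A1) and (A2) hold, and the coarse sample carries no information about $\theta$.

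Parameterize $f_\theta$ by $\sum_ku_k\theta_k\in[0,1/4]$. If two sequences first differ at $k$, their parameters differ by at least $u_k/2$, while their functions differ uniformly by at most $3u_k$. Thus (A4) holds with $d=1$ and $L'=12$.

For $D=f_{\theta'}(X)-f_\theta(X)$, the excess loss is $U=D^2-2D(Y-f_\theta(X))$. Hoeffding's lemma gives $\mathbb E[\exp(-U)\mid X]\le\exp(-D^2/2)\le1$. Hence (A3) holds with $\eta=1$.

Draw the coordinates of $\theta$ independently and uniformly, and condition on all except $\theta_k$. The remaining $J_k$ functions are at pairwise $L_2$ distance $\sqrt2u_k$. The KL divergence between Bernoulli laws with means $p,q$ is at most $(p-q)^2/(q(1-q))$. The pairwise divergences of the samples are therefore at most $11n_ku_k^2=\frac14\log J_k$.

Since $\operatorname{Ex}(h)=\|h-f_\theta\|_2^2$, the function nearest to $\hat h$ identifies $\theta_k$ whenever $\operatorname{Ex}(\hat h)<u_k^2/2$. Fano's inequality and $u_k^2/2\ge\log n_k/(352n_k)$ give the claim. ∎

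**Proof of the main theorem.** For part (i), apply Theorem 5 with $\delta/5$ in place of $\delta$. For a fixed problem, $T=O(\log n)$ and $\rho_m=O(n^{-\alpha\beta})$, and $\Gamma=O(\log n)$ when $K$ is finite. Parts (b), (c) and (a) give the three cases, in that order.

For part (ii), suppose first that $K\le a$ or $\alpha\beta\ge1$. Then $r_n\asymp\log n/n$, and we use Proposition 12. Otherwise we use Propositions 10 and 11. In Case A, $H_k\asymp\log n_k=o(n_kp_k)$, so
$$
\gamma_kp_k\asymp\sqrt{p_k\log n_k/n_k}\asymp r_{n_k}.
$$
In Case B, $H_k\ge n_k/8$ and $p_k\le1/8$. Hence $\gamma_k=1/5$, and again $\gamma_kp_k\asymp r_{n_k}$.

In each situation there are a prior and a constant $c>0$ with the following property. For a given learner and a distribution $\nu$ in the family, let
$$
z_k(\nu)=\Pr_\nu\big(\operatorname{Ex}(\hat h)\ge c\,r_{n_k}\big)
$$
at sample sizes $(\lceil n_k^\beta\rceil,n_k)$. Then the prior mean of $z_k$ is at least $1/4$ for all large $k$. Since $z_k\le1$, the reverse Fatou lemma gives $\mathbb E\limsup_kz_k\ge1/4$. Some fixed $\nu$ therefore has $z_k(\nu)\ge1/5$ for infinitely many $k$. ∎
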